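\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\MaxHom}{\mathit{MaxHom}}
\newcommand{\MinHom}{\mathit{MinHom}}
\newcommand{\SubHom}{\mathit{SubHom}}
\newcommand{\CSP}{\mathit{CSP}}
\newcommand{\Pol}{\mathit{Pol}}

\title{A dichotomy theorem for approximating\\ the general maximum profit homomorphism problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the maximum profit homomorphism problem, an assignment must satisfy hard constraints from a language $\Gamma$ and maximize a weighted sum of $m$ soft constraints from a set $\Delta$ of nonnegative functions. We prove an approximability dichotomy for all finite $\Gamma$ and $\Delta$ over all finite domains. Either the problem is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$, or it has an $O(m^{1-\delta})$-approximation algorithm for some $\delta>0$. We also determine exactly when a constant ratio is achievable if the sum is replaced by an arbitrary monotone submodular function. Both boundaries are decidable and are described by one kind of obstruction, which we call a blocked staircase. As a consequence, on every finite domain the weighted Maximum Solution problem is either in APX or hard to approximate within a polynomial factor. This was known for the boolean domain [Khanna, Sudan, Trevisan, Williamson, 2001] and for special families of languages [Jonsson, Kuivinen, Nordh, 2008].
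\end{abstract}

\section{Introduction}

Many optimization problems have constraints of two kinds. The hard ones form an instance of the constraint satisfaction problem ($\CSP$) and must all hold. The soft ones bring a profit when they hold. With soft constraints alone, a random assignment earns a constant fraction of the optimum. Hard constraints change this completely: the single predicate $\overline x\vee\overline y$ already expresses Maximum Independent Set. We ask which combinations of hard and soft constraints can be approximated.

\begin{defi}
Let $A$ be a finite set, $\Gamma$ a finite set of predicates on $A$, and $\Delta$ a finite nonempty set of functions $\varphi:A^r\to\mathbb N$ of arbitrary arities, none identically zero. The problem $\MaxHom_\Delta(\Gamma)$ is the following.

\noindent{\bf Instance:} A conjunction $\Phi$ of constraints from $\Gamma$, and $m$ \emph{soft constraints} $\varphi_v(\mathbf x_v)$ with weights $w_v\in\mathbb N$. Here $\varphi_v\in\Delta$ and $\mathbf x_v$ is a tuple of variables.

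\noindent{\bf Solution:} An assignment $\sigma$ satisfying $\Phi$, or a report that none exists.

\noindent{\bf Measure:} $\sum_{v=1}^m w_v\,\varphi_v(\sigma(\mathbf x_v))$, to be maximized.

A soft constraint is \emph{satisfied} if its value is positive. In the problem $\SubHom_\Delta(\Gamma)$ the measure is instead $\Psi(S)$, where $S$ is the set of satisfied soft constraints and $\Psi$ is a monotone submodular function with $\Psi(\emptyset)=0$, given by a value oracle.
\end{defi}

When $\Delta$ consists of the indicator functions of the elements of $A$, we write $\MaxHom(\Gamma)$. When $A\subset\mathbb N$ and $\Delta$ consists of the function $\varphi(x)=x$, we obtain the weighted Maximum Solution problem \cite{jkn}. Its boolean case is Max Ones \cite{kstw}.

\begin{rem}
Takhanov \cite{takhanov} classified the exact complexity of the minimum cost homomorphism problem $\MinHom(\Gamma)$, and noted that a shift of the weights turns it into $\MaxHom(\Gamma)$. A shift does not preserve approximation ratios. For maximization, neither does the use of large weights to simulate unary predicates. We therefore cannot assume that the polymorphisms of $\Gamma$ are conservative, or even idempotent.
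\end{rem}

Suppose that we can satisfy any one prescribed soft constraint whenever this is possible. Choosing the heaviest then gives the ratio $O(m)$. For Maximum Independent Set this trivial algorithm is essentially optimal \cite{hastad,zuckerman}. We characterize all pairs $(\Gamma,\Delta)$ for which this happens, and we improve the ratio by a polynomial factor for all other pairs. We also characterize the pairs for which $\SubHom_\Delta(\Gamma)$ has a constant ratio. The two results together settle constant-factor approximability of $\MaxHom_\Delta(\Gamma)$ for Maximum Solution and for all $\Delta$ closed under products. For general $\Delta$ there is a middle class, in which we do not locate the constant-factor boundary for the linear measure.

Section 2 contains preliminaries, and the two main theorems are stated in Section 3. Their hardness parts are proved in Section 4. Section 5 constructs the operations used by both algorithms, and Section 6 gives the constant-factor algorithm. Section 7 introduces \emph{stocks} of solutions, from which the $O(m^{1-\delta})$-approximation is obtained in Section 8. Section 9 applies the theorems to particular families of languages. Section 10 discusses earlier work and open problems.

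\section{Algebraic structure of maximization problems}

We assume that $\mathrm P\ne\mathrm{NP}$. All constants, including those hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\Gamma$ and $\Delta$.

Let $F=\Pol(\Gamma)$ be the clone of operations preserving all predicates of $\Gamma$. Let $\langle\Gamma\rangle$ be the set of predicates definable from $\Gamma$ and equality by conjunction and existential quantification. We use two standard results.

\begin{thm}[\cite{bodnarchuk,geiger}]\label{T:galois}
A nonempty predicate belongs to $\langle\Gamma\rangle$ if and only if it is preserved by $F$.
\end{thm}

\begin{thm}[\cite{bulatov17,zhuk,bjk}]\label{T:csp}
For every finite language $\Gamma'$ over a finite set, $\CSP(\Gamma')$ is either NP-complete or in $\mathrm P$, and it is decidable which case holds. In the second case a solution of a satisfiable instance can be found in polynomial time.
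\end{thm}

For $\varphi\in\Delta$ of arity $r$, put
\[
D=A^r,\qquad P=\{d\in D\mid \varphi(d)>0\}.
\]
The clone $F$ acts on $D$ coordinatewise.

\begin{defi}
An element $p\in P$ is \emph{terminal} for a clone acting on $D$ if, whenever a unary operation $g$ of the clone has $g(p)\in P$, some unary operation of the clone maps $g(p)$ back to $p$. The pair $(\Gamma,\Delta)$ is \emph{admissible} if $\CSP(\Gamma\cup\{\{p\}\})$ is in $\mathrm P$ for every $\varphi\in\Delta$ and every $p\in P$ that is terminal for $F$.
\end{defi}

Reachability by unary operations is a preorder on the finite set $P$. Hence every element of $P$ can be mapped to a terminal one.

\begin{thm}\label{T:adm}
If $(\Gamma,\Delta)$ is not admissible, then it is NP-hard to decide whether an instance of $\MaxHom_\Delta(\Gamma)$ has a solution of positive measure. So no approximation ratio is achievable.
\end{thm}

\begin{proof}
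By Theorem \ref{T:csp}, $\CSP(\Gamma\cup\{\{p\}\})$ is NP-complete for some $\varphi$ and some terminal $p=(p_1,\dots,p_r)$. Take an instance of this problem. Add variables $z_a$ for $a\in A$, and the constraint $\rho(z_{a_1},\dots,z_{a_j})$ for all $\rho\in\Gamma$ and $(a_1,\dots,a_j)\in\rho$. Replace each constraint $\mathbf y=p$ by identifying $y_i$ with $z_{p_i}$ for all $i$. The only soft constraint is $\varphi(z_{p_1},\dots,z_{p_r})$, with weight 1.

A solution of the original instance extends, by $z_a=a$, to a solution of positive measure. Conversely, let $\sigma$ have positive measure. Then $g(a)=\sigma(z_a)$ is a unary operation of $F$ with $g(p)\in P$. If $g'\in F$ maps $g(p)$ to $p$, then $g'\sigma$ solves the original instance.
\end{proof}

Our algorithms treat each pair $(\varphi,p)$, with $p$ terminal for $F$, separately. Fix such a pair and a satisfiable instance, and assume admissibility.

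\begin{defi}
Let $V$ be the set of soft constraints $v$ such that $\varphi_v=\varphi$ and $\sigma(\mathbf x_v)=p$ for some solution $\sigma$. A \emph{profile} on $W\subseteq V$ is a tuple $t\in D^W$ given by $t_v=\sigma(\mathbf x_v)$ for some solution $\sigma$. A set $R\subseteq V$ is \emph{realizable} if some profile equals $p$ everywhere on $R$.
\end{defi}

By admissibility we can compute $V$, test whether a set is realizable, and find a witnessing profile, all in polynomial time. We say that an algorithm \emph{holds} a profile if it has computed a solution with that profile. It may apply operations of $F$ to the profiles it holds, by applying them to the solutions. A set $W$ is \emph{profitable} if the algorithm holds a profile in $P^W$.

\begin{lem}\label{L:cover}
The set of soft constraints satisfied by a solution is a union of $O(1)$ sets, each of which is realizable for one of the pairs $(\varphi,p)$.
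\end{lem}

\begin{proof}
Group the satisfied constraints by $\varphi_v$ and by the value $\sigma(\mathbf x_v)$. For each group, apply to $\sigma$ a unary operation of $F$ that maps this value to a terminal one.
\end{proof}

Both algorithms make progress by collecting constant profiles. Let $E\subseteq D$ be closed under $F$, possibly empty. A set $W\subseteq V$ is \emph{$E$-saturated} if the algorithm holds the constant profile $(e,\dots,e)$ on $W$ for every $e\in E$. A subset of such a $W$ is \emph{improved} if the algorithm holds a constant profile on it with a value $d\notin E$. An improved set is saturated for the larger set generated by $E\cup\{d\}$. Once $E$ meets $P$, every $E$-saturated set is profitable. This happens after at most $|D|$ improvements.

\section{Structure of approximable languages}

\begin{defi}
Let $\varphi\in\Delta$, $p\in P$ and $b,c\in D$, and put $\ell=|P|+1$. The \emph{staircase} $(b,p,c)$ is the set of all tuples in $D^\ell$ of the forms
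\[
(b,\dots,b,c,\dots,c)\qquad\text{and}\qquad(b,\dots,b,p,c,\dots,c),
\]
where the blocks of $b$'s and $c$'s may be empty. These tuples are its \emph{rows}. The staircase is \emph{blocked} if its closure under $F$ contains no tuple from $P^\ell$. It is \emph{flat} if $b=c$.
\end{defi}

Being blocked is decidable, since it suffices to inspect the operations whose arity is the number of rows. When we say that no staircase is blocked, we refer to all $\varphi\in\Delta$.

For example, let $P=\{1\}$. The rows are then $(b,b),(b,1),(b,c),(1,c),(c,c)$. The predicate $\overline x\vee\overline y$ blocks the flat staircase $(0,1,0)$. If $\Gamma$ consists of linear equations, no staircase is blocked, because $(1,c)-(b,c)+(b,1)=(1,1)$. On $A=\{0,1,2\}$ the predicate
\begin{equation}\label{E:tau}
\tau=\{(x,y)\mid x=0\ \text{ or }\ y=2\}
\end{equation}
blocks the staircase $(0,1,2)$. It blocks no flat staircase, since it is preserved by $\min$ and $\max$.

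Our main results are the following.

\begin{thm}\label{T:main}
Let $(\Gamma,\Delta)$ be admissible. If no flat staircase is blocked, then $\MaxHom_\Delta(\Gamma)$ and $\SubHom_\Delta(\Gamma)$ have deterministic polynomial-time $O(m^{1-\delta})$-approximation algorithms for some $\delta>0$. Otherwise, both are NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$.
\end{thm}

\begin{thm}\label{T:const}
Let $(\Gamma,\Delta)$ be admissible. If no staircase is blocked, then $\MaxHom_\Delta(\Gamma)$ has a deterministic, and $\SubHom_\Delta(\Gamma)$ a randomized, polynomial-time constant-factor approximation algorithm. Otherwise, every randomized algorithm for $\SubHom_\Delta(\Gamma)$ that makes polynomially many oracle queries has ratio $\Omega(\log m/\log\log m)$.
\end{thm}

Together with Theorem \ref{T:adm}, each of them covers all pairs $(\Gamma,\Delta)$. We prove the negative statements first.

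\section{Hard cases}

\begin{lem}\label{L:gadget}
Suppose that a staircase $(b,p,c)$ is blocked. From a finite poset $Q$ one can construct in polynomial time an instance with one soft constraint for each element of $Q$, such that
\begin{itemize}
\item for every antichain, some solution satisfies all its soft constraints;
\item no solution satisfies all soft constraints of an $\ell$-element chain.
\end{itemize}
If the staircase is flat, the same holds for graphs, with independent sets and cliques in place of antichains and chains.
\end{lem}

\begin{proof}
Let $\rho$ be the closure of the staircase, viewed as a predicate of arity $\ell r$ on $A$. By Theorem \ref{T:galois}, $\rho\in\langle\Gamma\rangle$. So $\rho$ can be imposed by adding auxiliary variables and identifying variables. Introduce a tuple $\mathbf x_v$ and a soft constraint $\varphi(\mathbf x_v)$ for each $v\in Q$. Impose $\rho(\mathbf x_{v_1},\dots,\mathbf x_{v_\ell})$ whenever $v_1<\dots<v_\ell$. The second property holds because $\rho\cap P^\ell=\emptyset$.

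Given an antichain, assign $p$ to its elements, $b$ to all elements strictly below one of them, and $c$ to the rest. Every $\ell$-element chain receives a row of the staircase.

For a graph, impose $\rho$ on every $\ell$-clique. Assign $p$ on a given independent set and $b$ elsewhere.
\end{proof}

\begin{proof}[Proof of the hard case of Theorem \ref{T:main}]
Apply Lemma \ref{L:gadget} to a graph with $m$ vertices. Use unit weights, or $\Psi(S)=|S|$. Suppose that we have an $m^{1-\varepsilon}$-approximation algorithm.

If the graph has an independent set of size at least $m^{1-\varepsilon/2}$, the algorithm finds $s=\Omega(m^{\varepsilon/2})$ vertices that contain no $\ell$-clique. The usual proof of Ramsey's theorem finds among them, in polynomial time, an independent set of size $\Omega(s^{1/\ell})$. If the graph has no such independent set, a single vertex is within a factor $m^{1-\varepsilon/2}$ of the optimum. So Maximum Independent Set is approximated within $O(m^{1-\varepsilon/(2\ell)})$. But approximating it within $m^{1-\varepsilon'}$ is NP-hard for every $\varepsilon'>0$ \cite{hastad,zuckerman}.
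\end{proof}

The next proof uses the symmetry argument of \cite{msv} recursively.

\begin{proof}[Proof of the hard case of Theorem \ref{T:const}]
Let $H$ be large and let $n=H^4$. The poset $Q_0$ is a point. The poset $Q_{j+1}$ consists of $n$ mutually incomparable \emph{slots}. Each slot consists of two copies of $Q_j$, one entirely below the other, and these copies are the \emph{children}. Apply Lemma \ref{L:gadget} to $Q_H$. Then $m=(2n)^H$ and $H=\Theta(\log m/\log\log m)$.

In every slot at every level, colour one child red and the other blue, independently at random. For $y_1,y_2\in[0,1]$ write $s=y_1+y_2$ and $d=y_1-y_2$, and define
\[
\theta(d)=\operatorname{sgn}(d)\max(|d|-1/H,\,0),\qquad h^0=s-\frac{s^2}4,\qquad h=h^0+\frac{\theta(d)^2}4 .
\]
We define $\Psi$ on all copies of the posets $Q_j$ by induction on $j$. On a point $v$, $\Psi(S)$ is 1 if $v\in S$ and 0 otherwise. On a copy of $Q_{j+1}$, it is $h(y_1,y_2)$, where $y_1$ and $y_2$ are the averages of $\Psi(S)$ over the red and the blue children. Define $\Psi^0$ in the same way from $h^0$. It does not depend on the colours.

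The partial derivatives of $h$ are $1-(s\mp\theta(d))/2$. They are at least $1-\max(y_1,y_2)\ge0$. They are nonincreasing in both variables, because $\theta$ is 1-Lipschitz. Also $h(0,0)=0$ and $h(1,1)=1$. By induction, $\Psi$ is monotone and submodular with values in $[0,1]$. The same holds for $\Psi^0$.

The points that are in a red child at every level form an antichain. Since $h(z,0)\ge z-1/(2H)$, this antichain has $\Psi\ge1/2$. So the optimum is at least $1/2$.

An antichain meets at most one child in each slot. Hence the largest value $z_j$ of $\Psi^0$ on an antichain of $Q_j$ satisfies $z_{j+1}\le z_j-z_j^2/4$, which gives $z_j\le4/(j+4)$. A set with no $\ell$-element chain is a union of fewer than $\ell$ antichains. Therefore every solution has $\Psi^0\le4\ell/H$.

Fix a set $S$. We have $\Psi(S)=\Psi^0(S)$ unless, in some copy of some $Q_j$, the red and blue averages of $\Psi^0(S)$ differ by more than $1/H$. By Hoeffding's inequality this has probability at most $2m\,e^{-n/(2H^2)}=m^{-\omega(1)}$. Now fix the random bits of an algorithm and run it with the oracle $\Psi^0$. With probability $1-m^{-\omega(1)}$, the function $\Psi$ agrees with $\Psi^0$ on all its queries and on its output. In that case the run with the oracle $\Psi$ is the same. So for some colouring the expected measure of the output is $O(1/H)$.
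\end{proof}

\section{Existence of neutral elements}

In Sections 5--8 we assume that $(\Gamma,\Delta)$ is admissible and that no flat staircase is blocked. We fix $(\varphi,p)$ as in Section 2.

Let $E\subseteq D$ be nonempty, closed under $F$ and disjoint from $P$. Let $F_E$ be the clone on $D$ generated by $F$ and the constants from $E$. Its operations preserve $E$, and they can be applied to profiles on any $E$-saturated set.

A \emph{retraction} is a unary operation $g$ with $gg=g$. Every unary operation on a finite set has a power that is a retraction. This power is the identity exactly when the operation is a permutation. For a retraction $\eta\in F_E$ put
\[
B=\eta(D),\qquad C=B\cap E=\eta(E),\qquad G=\{f|_B\mid f\in F_E\text{ preserves }B\}.
\]
The clone $G$ preserves $C$ and contains all constants from $C$.

\begin{lem}\label{L:local}
There are a retraction $\eta\in F_E$ and a unary $\kappa\in F_E$ such that $\kappa(D)\subseteq B$, the element $a=\kappa(p)$ is not in $C$, and the following hold.
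\begin{itemize}
\item[(a)] Every retraction $g\in G$ with $g(a)\notin C$ is the identity. In particular, every unary operation of $G$ that fixes $a$ is a permutation of $B$.
\item[(b)] Let $b,c\in C$, and suppose that no staircase $(b,p',c)$ with $p'\in P$ is blocked. Then some $q_{bc}\in G$ satisfies $q_{bc}(x,b,b)=q_{bc}(c,c,x)=x$ for all $x\in B$.
\end{itemize}
\end{lem}

\begin{proof}
Choose a unary $\kappa_0\in F_E$ such that $p'=\kappa_0(p)$ lies in $P$ and is terminal for $F_E$. Among the retractions in $F_E$ that fix $p'$, choose $\eta_0$ with the smallest image, and let $B_0,C_0,G_0$ correspond to it. By minimality, every unary operation of $G_0$ that fixes $p'$ is a permutation. We first prove (b) for $G_0$.

Since $(b,p',c)$ is not blocked, some $f\in F$ maps its rows to a tuple $(p_1,\dots,p_\ell)\in P^\ell$. As $\ell>|P|$, we have $p_i=p_j$ for some $i<j$. The rows contain only $p'$ and the constants $b,c$, so $p_i$ is the image of $p'$ under a unary operation of $F_E$. By terminality, $\lambda(p_i)=p'$ for some $\lambda\in F_E$.

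In the coordinates $i,j$, each row has one of the patterns
\[
(p',c),\quad (b,c),\quad (b,p'),\quad (b,b),\quad (c,c).
\]
Substitute $x,y,z,b,c$, respectively, for the corresponding arguments of $\eta_0\lambda f$. This gives $q_1(x,y,z)\in G_0$ with
\[
q_1(p',b,b)=q_1(c,c,p')=p'.
\]
So $q_1(\cdot,b,b)$ and $q_1(c,c,\cdot)$ are permutations of $B_0$. Composing $q_1$ with the inverse of the first, we get $q_2\in G_0$ such that $q_2(x,b,b)=x$ and $\pi=q_2(c,c,\cdot)$ is a permutation. Let $M$ be the order of $\pi$. Put $q(x,y,z)=q_2(x,y,z')$, where $z'$ is obtained from $z$ by $M-1$ applications of $q_2(y,y,\cdot)$. For $y=z=b$ we have $z'=b$, and for $y=c$ we have $z'=\pi^{-1}(z)$. Hence $q(x,b,b)=q(c,c,x)=x$.

Finally, among the retractions $g\in G_0$ with $g(p')\notin E$, choose one with the smallest image. Put $\eta=g\eta_0$ and $\kappa=\eta\kappa_0$. Minimality gives (a), and the operations $gq$ give (b).
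\end{proof}

We fix these objects for every $E$. Since flat staircases are not blocked, each $e\in C$ is a neutral element of the operation $x+_ey=q_{ee}(x,e,y)$:
\[
x+_ee=e+_ex=x\qquad(x\in B).
\]
These operations need not be associative. Sums are always evaluated from left to right.

\begin{defi}
A nonempty set $N\subseteq C$ is \emph{transparent} if some binary $\oplus\in G$ preserves $N$ and, for every $e\in N$, the maps $x\mapsto x\oplus e$ and $x\mapsto e\oplus x$ are permutations of $B$.
\end{defi}

Every singleton $\{e\}\subseteq C$ is transparent, by $+_e$.

\begin{lem}\label{L:sum}
Let $N$ be transparent, and let $t^1,\dots,t^j$ be profiles on an $E$-saturated set with entries in $N\cup(B\setminus C)$. Start from a constant profile with value in $N$ and add some of the $t^i$ to it in order, using $\oplus$. Call the result $s$.
\begin{itemize}
\item[(i)] If all $t^i$ are added and $t^i_v\notin C$ for exactly one $i$, then $s_v\notin C$.
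\item[(ii)] If each $t^i$ is added independently with probability $1/2$ and $t^i_v\notin C$ for at least one $i$, then $s_v\notin C$ with probability at least $1/2$.
\end{itemize}
\end{lem}

\begin{proof}
A permutation in $G$ preserves $C$, and hence $B\setminus C$. So the sum of an element of $N$ and an element of $B\setminus C$, in either order, lies in $B\setminus C$. This proves (i).

We use (ii) only for $N=C$, and we state it for that case alone. Let $i$ be the last index with $t^i_v\notin C$. If the partial sum at $v$ before step $i$ is in $C$, adding $t^i$ takes it out of $C$. Otherwise, skipping $t^i$ leaves it outside $C$. Later steps cannot bring it back.
\end{proof}

To find transparent sets we use tame congruence theory. Consider the algebra $\mathbb C=(C,G|_C)$, whose operations include all its polynomials. Let $\alpha\prec\beta$ be congruences of $\mathbb C$ such that $\beta$ covers $\alpha$. A unary operation $g$ \emph{collapses} if it maps all pairs of $\beta$ into $\alpha$. A \emph{minimal set} is an inclusion-minimal set of the form $g(C)$, where $g$ does not collapse. A \emph{trace} of a minimal set $U$ is an intersection of $U$ with a $\beta$-class that is not contained in an $\alpha$-class. In the following theorem, all operations are operations of $\mathbb C$.

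\begin{thm}[{\cite[Theorems 2.8 and 2.11, Lemma 4.17, Chapters 4--5]{hm}}]\label{T:tct}
Let $U$ be a minimal set for $\alpha\prec\beta$.
\begin{itemize}
\item[(1)] $U$ is the image of a retraction. A unary operation preserving $U$ either permutes $U$ or maps $\beta|_U$ into $\alpha$.
\item[(2)] For every $(x,y)\in\beta\setminus\alpha$ there is a unary $g$ with $g(C)=U$ and $(g(x),g(y))\notin\alpha$.
\item[(3)] $\beta$ is the transitive closure of the union of $\alpha$ and the set of pairs $(g(x),g(y))$, where $g$ is unary and $(x,y)\in\beta|_U$.
\item[(4)] For a trace $N$, the operations preserving $N$ induce on $N/\alpha$ the polynomials of a unary algebra (type 1), a vector space (type 2), the two-element boolean algebra (type 3), the two-element lattice (type 4), or the two-element semilattice (type 5). The type depends only on $\alpha$ and $\beta$. In types 3 and 4, $U$ has exactly one trace, and this trace has two elements.
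\end{itemize}
\end{thm}

Types 1 and 5 do not occur in $\mathbb C$. Indeed, let $g$ be a retraction onto $U$. For each $e$ in a trace $N$, the operation $g(x+_ey)$ preserves $N$ and has neutral element $e$ there. A nontrivial unary algebra has no binary polynomial with a neutral element. In the two-element semilattice, only one of the two elements can be neutral.

\begin{lem}\label{L:affine}
If $\alpha\prec\beta$ has type 2, then every $\beta$-class that is not an $\alpha$-class is transparent.
\end{lem}

\begin{proof}
Let $U$ be a minimal set. We claim that every retraction $g\in G$ of $B$ with $g(C)=U$ is the identity.

Suppose that $g$ is not. By Lemma \ref{L:local}(a), $e=g(a)$ lies in $C$, and hence in $U$. Put $j=|B|!$ and define
\[
x*y=x\underbrace{+_e\,y+_e\dots+_ey}_{j\text{ times}},\qquad
\psi(x)=x\underbrace{+_e\,g(x)+_e\dots+_eg(x)}_{j-1\text{ times}} .
\]
Then $x*e=x$ and $(x*y)*y=x*y$. Since $\psi(a)=a$, the map $\psi$ is a permutation. For $y\in U$ we have $\psi(y)=e*y$, and in particular $\psi(e)=e$. Therefore the operation $f(x,y)=g\psi^{-1}(\psi(x)*y)$ preserves $U$ and satisfies
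\[
f(x,e)=f(e,x)=f(x,x)=x\qquad(x\in U).
\]

Take $(u,w)\in\beta|_U\setminus\alpha$. The element $f(u,w)$ is not $\alpha$-related to both $f(u,u)=u$ and $f(w,w)=w$. By Theorem \ref{T:tct}(1), one of $f(u,\cdot)$ and $f(\cdot,w)$ permutes $U$. This permutation maps $e$ to $u$ or to $w$, and it permutes the traces. So $e$ lies in a trace $N$. On the vector space $N/\alpha$, the only binary polynomial with neutral element $e$ is $x+y-e$. It does not satisfy $f(x,x)=x$. This contradiction proves the claim.

Such a retraction exists, by Theorem \ref{T:tct}(1) and passage to a power. Hence $U=C$. Every noncollapsing unary operation of $G$ therefore permutes $C$. By the claim applied to a power, it permutes $B$.

A $\beta$-class $N$ that is not an $\alpha$-class is now a trace. For $e\in N$, the operation $+_e$ preserves $N$ and induces $x+y-e$ on $N/\alpha$. Its translations by elements of $N$ do not collapse, so they permute $B$.
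\end{proof}

\section{Random solutions}

\begin{lem}\label{L:transparent}
If no staircase is blocked, then $C$ is transparent.
\end{lem}

\begin{proof}
We may assume that $|C|\ge2$. First we show that a retraction $g\in G$ that is not constant on $C$ is the identity. Otherwise $e=g(a)\in C$, and we can choose $c\in g(C)\setminus\{e\}$. The operation
\[
x\mapsto q_{ec}(x,g(x),e)
\]
fixes $a$ and maps both $e$ and $c$ to $e$. This contradicts Lemma \ref{L:local}(a).

Let $\beta=C^2$ and $\alpha\prec\beta$. If the type is 2, apply Lemma \ref{L:affine}. Suppose that the type is 3 or 4. By the first paragraph, the minimal set is $C$, and it is its own trace. So $C=\{0,1\}$ and $G$ induces $\wedge$ and $\vee$ on it. The operation $q_{01}(1,y,0)$ induces negation. Hence some $\oplus\in G$ induces addition modulo 2 on $C$. Its translations by 0 and 1 permute $C$. By the first paragraph applied to their powers, they permute $B$.
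\end{proof}

\begin{thm}\label{T:lottery}
If no staircase is blocked, a randomized polynomial-time algorithm finds a profitable set that contains each $v\in V$ with probability at least $(2|D|)^{-|D|}$.
\end{thm}

\begin{proof}
We maintain an $E$-saturated set $W$, starting from $E=\emptyset$ and $W=V$. While $E\cap P=\emptyset$, we construct a profile $s$ on $W$ as follows. If $E=\emptyset$, take any profile. Otherwise find, for every $v\in W$, a profile with value $p$ at $v$, and apply $\kappa$ to it. The result has entries in $B$ and has the value $a\notin C$ at $v$. Let $s$ be the random sum of these profiles given by Lemmas \ref{L:transparent} and \ref{L:sum}(ii), with $N=C$.

In both cases, $s_v\notin E$ with probability at least $1/2$ for each $v\in W$. Choose $d\in D\setminus E$ uniformly at random. Replace $W$ by $\{v\in W\mid s_v=d\}$, and $E$ by the closure of $E\cup\{d\}$. Each element survives a round with probability at least $1/(2|D|)$, and there are at most $|D|$ rounds.
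\end{proof}

\begin{proof}[Proof of the approximable case of Theorem \ref{T:const}]
Choose $(\varphi,p)$ at random and apply Theorem \ref{T:lottery}. Let $1,\dots,j$ be the soft constraints that are satisfied by at least one solution. By Lemma \ref{L:cover}, each of them lies in the resulting set $S$ with probability at least some constant $\gamma>0$. By submodularity,
\[
\Psi(S)\ge\sum_{v\in S}\bigl(\Psi(\{1,\dots,v\})-\Psi(\{1,\dots,v-1\})\bigr).
\]
So the expected measure is at least $\gamma\Psi(\{1,\dots,j\})$, which is at least $\gamma$ times the optimum.

For $\MaxHom_\Delta(\Gamma)$, try all pairs $(\varphi,p)$. The measure is within a constant factor of the total weight of the satisfied soft constraints. In each coordinate the partial sums of Lemma \ref{L:sum} form a Markov chain on $B$, so the relevant conditional probabilities can be computed. The method of conditional expectations then retains at least a $1/(2|D|)$ fraction of the weight in every round.
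\end{proof}

\section{Stocks of solutions}

In general $C$ is not transparent. When two profiles are added, an entry $a$ of one may then be destroyed by an entry from $C$ of the other. We will cut $V$ into pieces on which the entries from $C$ can be made more and more uniform, moving down a chain of congruences of $\mathbb C$.

A partition of an $n$-element set is \emph{coarse} if it has $O(n^{1-\gamma})$ parts for a constant $\gamma>0$. If $W_1,\dots,W_j$ is such a partition and $0<\delta\le1$, then by concavity
\begin{equation}\label{E:concave}
\sum_i|W_i|^{1-\delta}\le j^{\delta}n^{1-\delta}=O(n^{1-\gamma\delta}).
\end{equation}
In particular, partitioning every part of a coarse partition coarsely gives a coarse partition. We need two standard combinatorial facts.

\begin{lem}\label{L:free}
Let $k$ be a constant and $|W|\le n$. Suppose that every nonempty $S\subseteq W$ with $|S|\le k$ is given a set $X_S\subseteq W\setminus S$ of size $O(n^{1/4})$. Call $Y\subseteq W$ \emph{free} if $X_S\cap Y=\emptyset$ for all such $S\subseteq Y$. Then $W$ can be partitioned in polynomial time into $O(n^{1-\gamma})$ free sets, where $\gamma=1/(8k+8)$.
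\end{lem}

\begin{proof}
Singletons are free, so we may assume that $n$ is large. While at least $\sqrt n$ elements remain, consider a random set $Y$ of $j=\lfloor n^\gamma\rfloor$ of them. The expected number of pairs $(S,u)$ with $S\subseteq Y$ and $u\in X_S\cap Y$ is $O(j^{k+1}n^{1/4}/\sqrt n)=O(n^{-1/8})$, which is less than 1. The method of conditional expectations finds a free $Y$, and we remove it. The last elements become singletons.
\end{proof}

\begin{lem}\label{L:chains}
A preordered set with $n$ elements can be partitioned in polynomial time into $O(\sqrt n)$ chains and antichains.
\end{lem}

\begin{proof}
Order each equivalence class linearly, which gives a poset with the same comparable pairs. Remove chains with at least $\sqrt n$ elements as long as possible. Partition the remainder by height.
\end{proof}

\begin{defi}
Let $W$ be $E$-saturated, and let $t$ be a profile on $W$ with entries in $C\cup\{a\}$. The \emph{mark} of $t$ is the set $\{v\mid t_v=a\}$. The \emph{background} of $t$ is the set of its entries that lie in $C$.

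Let $\beta$ be a congruence of $\mathbb C$. A \emph{$(\beta,k)$-stock} on $W$ is a family of such profiles, held by the algorithm, whose marks are distinct, nonempty and of size at most $k$, and each of whose backgrounds lies in a single $\beta$-class. The class may depend on the profile. The stock \emph{serves} a set $R\subseteq V$ if every nonempty subset of $R\cap W$ with at most $k$ elements is the mark of one of its members.
\end{defi}

The algorithm in the next theorem does not know $R$, which will come from an optimal solution. Note that singletons are always improved, by the value $p\notin E$.

\begin{thm}\label{T:stock}
For every congruence $\beta$ of $\mathbb C$ there are constants $k(\beta)$ and $\delta>0$ and a polynomial-time algorithm with the following property. Given an $E$-saturated set $W$ and a $(\beta,k(\beta))$-stock on it, the algorithm partitions $W$ into improved sets so that every set $R$ served by the stock meets $O(|W|^{1-\delta})$ parts.
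\end{thm}

\begin{proof}
We use induction on $\beta$.

Let $\beta$ be equality, and put $k(\beta)=1$. Every background is contained in a singleton, which is transparent. Group the members of the stock by this singleton and add up each group. By Lemma \ref{L:sum}(i), the sum of a group lies outside $C$ on all marks of that group. Splitting by value, we partition the marked elements into $O(1)$ improved sets. The other elements become singletons, and a served set contains none of them.

Now let $\alpha\prec\beta$, and suppose that the theorem holds for $\alpha$.

\medskip
\emph{I. The type of $\alpha\prec\beta$ is 2.} Put $k(\beta)=k(\alpha)$. Consider the members of the stock whose background is not contained in an $\alpha$-class. Choose among them a maximal family with pairwise disjoint marks, and let $Z$ be the union of these marks. By Lemma \ref{L:affine}, the backgrounds in this family lie in transparent $\beta$-classes. Group the family by these classes and add up each group. As above, this partitions $Z$ into $O(1)$ improved sets.

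By maximality, every member whose mark avoids $Z$ has its background in an $\alpha$-class. The restrictions of these members to $W\setminus Z$ form an $(\alpha,k(\alpha))$-stock, which serves every set served before. Apply the induction hypothesis to it.

\medskip
\emph{II. The type of $\alpha\prec\beta$ is 3 or 4.} Fix a minimal set $U$ with trace $N=\{0,1\}$. Operations of $G$ induce $\wedge$ and $\vee$ on $N$. Let $K$ be the number of unary operations in $G$, and put $k(\beta)=(K+1)k(\alpha)$.

A \emph{test} is a pair $(t,g)$, where $t$ is in the stock and $g\in G$ is a unary operation mapping the background of $t$ into $N$. It \emph{separates} the ordered pair $(u,w)$ if $u$ and $w$ are outside the mark of $t$, $g(t_u)=1$ and $g(t_w)=0$. For each pair that can be separated, choose one separating test. Let $X_{\{u,w\}}$ be the union of the marks of the tests chosen for $(u,w)$ and $(w,u)$, and let $X_S=\emptyset$ for singletons $S$. Lemma \ref{L:free} gives a coarse partition of $W$ into free sets.

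Let $Y$ be one of these sets. A test $(t,g)$ chosen for a pair in $Y$ has no marked element in $Y$. So $g(t)$ is a profile on $Y$ with entries in $N$. Let $L$ consist of these profiles and the constant profiles 0 and 1. For $u,w\in Y$, write $u\preceq w$ if no test separates $(u,w)$. This holds if and only if $s_u\le s_w$ for all $s\in L$. Hence $\preceq$ is a preorder on $Y$.

Apply Lemma \ref{L:chains} to every $Y$. The resulting partition of $W$ is coarse. By \eqref{E:concave}, it suffices to prove the conclusion for each of its parts $Z$.

\smallskip
\emph{Suppose that $Z$ is an antichain.} Let $u\in Z$. On $Z$, the meet of all $s\in L$ with $s_u=1$ equals 1 at $u$ and 0 elsewhere. The join of all $s\in L$ with $s_u=0$ equals 0 at $u$ and 1 elsewhere. So, whenever $\{e,e'\}=g(N)$ for a unary $g\in G$, we can compute a profile $s$ on $Z$ that equals $e'$ at $u$ and $e$ elsewhere.

Replacing a profile $t\in B^Z$ by $t+_es$ changes only the entry at $u$. If this entry is in the $\alpha$-class of $e$, it moves to the $\alpha$-class of $e'$. By Theorem \ref{T:tct}(3), boundedly many such moves take an entry from $C$ to any prescribed $\alpha$-class within its $\beta$-class.

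Take the members of the stock whose marks lie in $Z$ and have at most $k(\alpha)$ elements, and restrict them to $Z$. In each of them, move all unmarked entries, one at a time, into a common $\alpha$-class. The marks do not change. We obtain an $(\alpha,k(\alpha))$-stock on $Z$ that serves every set served before, and we apply the induction hypothesis.

\smallskip
\emph{Suppose that $Z$ is a chain.} Order it linearly in accordance with $\preceq$, and cut it into $O(\sqrt{|Z|})$ intervals of size $O(\sqrt{|Z|})$. We claim that for every member $t$ of the stock there are at most $K$ intervals $I$ for which the background of $t|_I$ is not contained in an $\alpha$-class.

Indeed, let $u,w\in I$ be unmarked, with $(t_u,t_w)\notin\alpha$. Theorem \ref{T:tct}(2) gives $g$ with $g(C)=U$ and $(g(t_u),g(t_w))\notin\alpha$. The background of $t$ lies in a $\beta$-class, so $g$ maps it into the unique trace $N$. Thus $(t,g)$ is a test. By the definition of $\preceq$, the values $g(t_v)\in\{0,1\}$ are nondecreasing along the unmarked elements of $Z$. They can therefore be nonconstant on only one interval. Each of the $K$ operations $g$ accounts for at most one interval, and the claim follows.

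On each interval $I$ we form an $(\alpha,k(\alpha))$-stock. It consists of the restrictions $t|_I$ that have a nonempty mark of size at most $k(\alpha)$ and a background within an $\alpha$-class, with one restriction kept for each mark. We run the algorithm for $\alpha$ on every interval.

Let $R$ be served by the original stock. Suppose that the new stocks fail to serve $R$ on $K+1$ intervals. In each of these intervals, choose a nonempty subset of $R$ of size at most $k(\alpha)$ that is not a mark. The union of these subsets has at most $k(\beta)$ elements, so it is the mark of some $t$ in the original stock. By the claim, $t$ supplies one of the missing marks, a contradiction.

So there are at most $K$ exceptional intervals, and they contain $O(\sqrt{|Z|})$ elements in total. On the other intervals the induction hypothesis applies to $R$, and \eqref{E:concave} completes the proof.
\end{proof}

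\section{Final step in the proof of the approximable case}

\begin{lem}\label{L:round}
There is $\delta>0$ such that every $E$-saturated set $W$ can be partitioned in polynomial time into improved sets, with every realizable set meeting $O(|W|^{1-\delta})$ parts.
\end{lem}

\begin{proof}
Put $n=|W|$ and $k=k(C^2)$. For every nonempty realizable $S\subseteq W$ with $|S|\le k$, find a profile equal to $p$ on $S$ and apply $\kappa$ to it. This gives a profile $t^S\in B^W$ that equals $a$ on $S$.

As long as some $t^S$ has entries outside $C$ at more than $n^{1/4}$ remaining elements, remove these elements and split them by the value of $t^S$. This produces $O(n^{3/4})$ improved sets. Let $W_0$ be what remains.

For realizable $S\subseteq W_0$ of size at most $k$, put $X_S=\{u\in W_0\setminus S\mid t^S_u\notin C\}$. For the other sets $S$, put $X_S=\emptyset$. Lemma \ref{L:free} partitions $W_0$ into $O(n^{1-\gamma})$ free sets. If $Y$ is free and $S\subseteq Y$, then $t^S|_Y$ equals $a$ on $S$ and lies in $C$ elsewhere. These restrictions form a $(C^2,k)$-stock on $Y$. It serves every realizable set, because subsets of realizable sets are realizable. Apply Theorem \ref{T:stock} to each $Y$ and use \eqref{E:concave}.
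\end{proof}

\begin{thm}\label{T:partition}
There is $\delta>0$ such that $V$ can be partitioned in polynomial time into profitable sets, with every realizable set meeting $O(|V|^{1-\delta})$ parts.
\end{thm}

\begin{proof}
Split $V$ by the values of an arbitrary profile. Each part is $E$-saturated for some nonempty $E$. If $E$ meets $P$, the part is profitable. Otherwise apply Lemma \ref{L:round} to it, enlarge $E$ on each new part, and continue. The recursion has depth at most $|D|$. At each level, \eqref{E:concave} applies to the parts that meet a given realizable set, so the exponents $\delta$ multiply.
\end{proof}

\begin{proof}[Proof of the approximable case of Theorem \ref{T:main}]
Compute the partition of Theorem \ref{T:partition} for each pair $(\varphi,p)$. Every part comes with a solution that satisfies all its soft constraints. Output the best of these solutions, or any solution if there are no parts.

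By Lemma \ref{L:cover}, the soft constraints satisfied by an optimal solution are covered by $O(m^{1-\delta})$ parts. Both the total weight and $\Psi$ are monotone and subadditive. Hence one of these parts achieves an $\Omega(m^{\delta-1})$ fraction of the optimum.
\end{proof}

\section{Approximable constraint languages}

For two large families of problems, the criteria of Theorems \ref{T:main} and \ref{T:const} coincide. We call a problem \emph{inapproximable} if it is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$. This includes the case of Theorem \ref{T:adm}. The instances in Lemma \ref{L:gadget} have size polynomial in $m$, so the inapproximable problems below are also hard to approximate within a fixed power of the input size.

\begin{thm}
Suppose that every function in $\Delta$ has at most one zero. If $(\Gamma,\Delta)$ is admissible and no flat staircase is blocked, then $\MaxHom_\Delta(\Gamma)$ is in APX. Otherwise it is inapproximable. In particular, this dichotomy holds for weighted Maximum Solution over every finite domain and every finite language.
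\end{thm}

\begin{proof}
The constant tuples with values $b$ and $c$ are rows of the staircase $(b,p,c)$. If it is blocked, then $b,c\notin P$, so $b=c$. Apply Theorems \ref{T:adm}, \ref{T:main} and \ref{T:const}.
\end{proof}

The \emph{product} of $\varphi$ and $\varphi'$ is the function $(\mathbf x,\mathbf y)\mapsto\varphi(\mathbf x)\varphi'(\mathbf y)$. For $\{0,1\}$-valued functions it is the conjunction.

\begin{thm}
Let $\Delta$ be an infinite set of functions that is closed under products. Either $\MaxHom_{\Delta'}(\Gamma)$ is in APX for every finite $\Delta'\subseteq\Delta$, or it is inapproximable for some finite $\Delta'\subseteq\Delta$.
\end{thm}

\begin{proof}
Suppose that the second alternative fails. Then all pairs $(\Gamma,\Delta')$ are admissible and no flat staircase is blocked. Let $\varphi\in\Delta$. Consider the product of copies of $\varphi$ indexed by the pairs $(p,d)\in P\times D$. Let $\mathbf p$ and $\mathbf b$ be the arguments of this product whose components with index $(p,d)$ are $p$ and $d$, respectively. The staircase $(\mathbf b,\mathbf p,\mathbf b)$ is not blocked. Looking at two of its coordinates, we obtain $f\in F$ with
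\[
f(p,d,d)\in P\quad\text{and}\quad f(d,d,p)\in P\qquad(p\in P,\ d\in D).
\]
In particular, $\lambda(x)=f(x,x,x)$ preserves $P$.

Let $\rho$ be the closure of a staircase $(b,p,c)$ for $\varphi$. Let $b_i,p_i,c_i$ be the images of $b,p,c$ under $\lambda^{i-1}$. Then $\rho$ contains the staircase $(b_i,p_i,c_i)$. We show that $\rho$ meets $P^i\times\{c_i\}^{\ell-i}$ for $1\le i\le\ell$. For $i=1$, take the row $(p,c,\dots,c)$. For the induction step, apply $f$ to the tuple already found and to the rows
\[
(b_i,\dots,b_i,c_i,c_i,\dots,c_i),\qquad(b_i,\dots,b_i,p_i,c_i,\dots,c_i),
\]
both beginning with $i$ copies of $b_i$. The case $i=\ell$ shows that $(b,p,c)$ is not blocked. Now apply Theorem \ref{T:const}.
\end{proof}

For the conservative languages of \cite{takhanov}, Theorem \ref{T:main} takes a simple form.

\begin{thm}
Let $\Gamma$ contain all unary predicates. If $\{(a,b),(b,a),(b,b)\}\in\langle\Gamma\rangle$ for some $a\ne b$, then $\MaxHom(\Gamma)$ is inapproximable. Otherwise it has an $O(m^{1-\delta})$-approximation algorithm for some $\delta>0$.
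\end{thm}

\begin{proof}
The displayed predicate is the flat staircase $(b,a,b)$ for $P=\{a\}$. Its closure lies in $\{a,b\}^2$, so it is blocked exactly when it belongs to $\langle\Gamma\rangle$. Suppose that this never happens. Then on every two-element set, $F$ induces an operation that is not a projection. By \cite{post}, it induces a semilattice, majority or minority operation there. By Bulatov's theorem on conservative languages \cite{bulatov11}, this implies that $\CSP(\Gamma)$ is in $\mathrm P$, which gives admissibility. Apply Theorems \ref{T:adm} and \ref{T:main}.
\end{proof}

Exact tractability has three obstructions in \cite[Section 9]{takhanov}: this predicate, a ternary linear equation, and an odd cycle of binary clauses. Only the first is an obstruction to an $O(m^{1-\delta})$-approximation.

Finally, consider the middle class, where some staircase is blocked but no flat one is. It contains problems that can be solved exactly, such as $\MaxHom(\{\tau\})$ for the predicate \eqref{E:tau}, which is tractable by \cite{takhanov}. It also contains problems outside APX. So the ratio in Theorem \ref{T:main} cannot be replaced by a constant, even for the linear measure.

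\begin{thm}\label{T:middle}
There is a language $\Gamma$ such that $\MaxHom(\Gamma)$ has an $O(m^{1-\delta})$-approximation algorithm but is not in APX.
\end{thm}

\begin{proof}
Let $A=\{0,1,2\}^2$ and $\Gamma=\{\tau_1,\tau_2\}$, where $\tau_i$ imposes $\tau$ on the $i$-th coordinates. Choosing $\min$ or $\max$ independently in each coordinate gives a semilattice polymorphism. This implies admissibility. For all $a,b\in A$, one of these four polymorphisms maps $(a,b)$ and $(b,a)$ to $a$. So no flat staircase is blocked, and Theorem \ref{T:main} applies.

Given two posets on the same set, impose $\tau_i(x_u,x_w)$ whenever $u<w$ in the $i$-th poset, and give profit 1 to the value $(1,1)$. As in Lemma \ref{L:gadget}, the optimum is the size of a largest common antichain.

A graph of maximum degree 3 is 4-colourable. It is therefore a union of two bipartite graphs, and these are comparability graphs. Its $j$-th lexicographic power is the union of the comparability graphs of the lexicographic powers of the two posets. Taking this power raises the independence number to the $j$-th power. Moreover, an independent set of size $s$ in the power yields one of size at least $s^{1/j}$ in the graph. A constant ratio would thus give an approximation scheme for Maximum Independent Set in graphs of maximum degree 3. That problem is APX-hard \cite{alimonti}.
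\end{proof}

\section{Related work and open problems}

Exact optimization is well understood. The dichotomy of \cite{takhanov} was extended to all valued constraint languages by Kolmogorov, Krokhin and Rol\'\i nek \cite{kkr}, in combination with Theorem \ref{T:csp}. For maximization without hard constraints, Raghavendra \cite{raghavendra} determined the optimal ratios under the Unique Games Conjecture. The approximability of $\MinHom$ is studied in \cite{dhl,kozik}. It follows different lines: the predicate $\overline x\vee\overline y$, for instance, allows the ratio 2 for minimization.

The closest earlier results concern maximization with hard constraints. Khanna, Sudan, Trevisan and Williamson \cite{kstw} classified Max Ones. Jonsson, Kuivinen and Nordh \cite{jkn} classified Maximum Solution for languages containing all permutation predicates and for maximal languages on at most four elements. They covered all maximal languages under a conjecture of Szczepara, and they also formulated the problem with an arbitrary unary profit function. Theorem \ref{T:lottery} generalizes the use of a random solution of a linear system in this line of work. Theorem \ref{T:middle} shows that a new level of approximability appears for general profits.

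Several of our tools come from elsewhere. The structure theory in Section 5 is due to Hobby and McKenzie \cite{hm}, and our use of minimal retractions and iterated polynomials follows their methods. Lemma \ref{L:free} is the usual probabilistic argument for independent sets in hypergraphs; see \cite{spencer}. Repeated passage to chains and antichains appears in Ramsey theorems for unions of comparability graphs \cite{dumitrescu}. The amplification in Theorem \ref{T:middle} is the classical one from \cite{garey}. The oracle lower bound combines the smoothing technique of Mirrokni, Schapira and Vondr\'ak \cite{msv} with a recursion similar to that of Halperin and Krauthgamer \cite{halperin}. Bruggmann and Zenklusen \cite{bruggmann} separated linear from submodular maximization in a different model, where the feasible sets are also accessed through an oracle.

We end with three questions.

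1. Which problems $\MaxHom_\Delta(\Gamma)$ in the middle class belong to APX? The examples of Section 9 suggest that the answer depends on how many independent partial orders the language can express.

2. Our exponent $\delta$ is very small. What is its best value as a function of $|A|$ and the arities in $\Delta$? Is the problem of Theorem \ref{T:middle} NP-hard to approximate within some fixed power of $m$?

3. Does the lower bound of Theorem \ref{T:const} have an NP-hardness counterpart for explicitly given coverage functions?

\end{document}
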